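# Local and Global Input-to-State Stability of Periodic Orbits of Systems with Impulse Effects via Poincaré Analysis without Transversality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veer, Rakesh and Poulakakis showed that a transversal periodic orbit of a smooth system with impulse effects is locally input-to-state stable (LISS) exactly when the fixed point of its forced Poincaré map is LISS. We determine what replaces this equivalence when transversality, smoothness and locality are given up. We consider orbits with one impact per period, locally Lipschitz data, bounded measurable inputs, and a switching function that is nondegenerate at the impact point. Such an orbit is LISS if and only if the fixed point is LISS and the continuation of the orbit crosses the switching surface, with any order of contact. The ultimate bounds of the two systems are related by estimates that are sharp up to constants. When all resets land strictly on the flow side of the surface, we also obtain a necessary and sufficient condition for *global* input-to-state stability. Finally, a polynomial example shows that, at a tangential crossing, exponential stability of the unforced Poincaré map does not imply LISS. A set-valued version of the map restores the implication.

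## I. Introduction

In a system with impulse effects (SIE), the state follows a differential equation until it meets a switching surface, where it is reset. Periodic orbits of such systems model walking gaits [2], impact oscillators [10] and spiking neurons [6]. In the absence of inputs, their stability is commonly decided through the Poincaré map [3], [4].

Robustness to disturbances is expressed by input-to-state stability (ISS) [5]. Veer, Rakesh and Poulakakis [1, Theorem 1] proved that a periodic orbit is locally ISS (LISS) if and only if the corresponding fixed point of the *forced* Poincaré map is LISS. They also showed that it suffices to check asymptotic stability of the unforced map [1, Theorem 2]. They assume a $C^2$ vector field and switching function, a $C^1$ reset, continuous inputs, and an orbit transversal to the surface. Their conclusions concern small inputs and nearby initial states.

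The closest later results retain transversality. Lou, Li and Sanfelice [6] relate local and global asymptotic stability of a hybrid limit cycle to that of its Poincaré map and prove robustness to small perturbations. They work on a compact set in which every impact is transversal. Tucker and Ames [7] give Lyapunov conditions for ISS of a transversal Poincaré map with respect to the height of the surface. For general hybrid systems, Cai and Teel [8] show that asymptotic stability implies LISS. In that framework [9], stability is also required of solutions that continue to flow after touching the surface, a distinction that will matter here. Tangential contact has been studied for unforced stability and bifurcations [10]–[12]. It makes the Poincaré map non-Lipschitz and possibly discontinuous, so the implicit function argument of [1] is unavailable.

This paper gives necessary and sufficient conditions, local and global, with no transversality assumption. Throughout, the orbit has one impact per period, the data are locally Lipschitz, and the switching function increases at a linear rate in some direction at the impact point.

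Theorem 1 shows that the orbit is LISS if and only if the fixed point is LISS and the orbit, continued past the impact, *crosses* the surface. It also transfers the estimates in both directions. Theorem 2 gives a test on the unforced system that remains valid at tangential crossings, where the test of [1, Theorem 2] fails. Theorem 3 characterizes global ISS when resets land strictly on the flow side of the surface. The only additional condition is an asymptotic bound on limits of impact-free motions. No bound on return times and no forward completeness is assumed.

Theorem 1 contains [1, Theorem 1]. Corollary 1 shows that, for a differentiable switching function, transversality is *necessary* for exponential stability of the orbit, although it is not necessary for ISS.

Several ideas are borrowed. The forced Poincaré map, and the comparison of solutions with the continued nominal solution, come from [1]. Theorem 2 adapts to Poincaré maps the regularization principle of [8], [9]. Theorem 3 follows the strategy of Sontag and Wang [5] of deriving ISS from stability and a limit property. Corollary 3 uses the relaxation theorem of [13].

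## II. Background

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. Continuous-time inputs $u:\mathbb R_+\to\mathbb R^p$ are measurable and essentially bounded. Discrete-time inputs $\bar v=\{v_k\}_{k\ge0}$ are bounded sequences in $\mathbb R^q$. Inputs have *level* $r$ if $\|u\|_\infty\le r$ and $\|\bar v\|_\infty\le r$.

A function $\gamma:\mathbb R_+\to\mathbb R_+$ is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. A continuous function $\beta(s,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $s$ and decreases to zero in $t$. The positive constants $C$ and $c$ may change from line to line and depend only on the system.

### B. Forced Systems With Impulse Effects

Let $\varphi(t,x,u)$ be the solution, starting at $x\in\mathbb R^n$, of
$$\dot x=f(x,u). \tag{1}$$
Put $\mathcal S=\{H=0\}$ and $\mathcal S^+=\{H>0\}$, and consider
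$$\Sigma:\quad \dot x=f(x,u)\ \text{ if }x\in\mathcal S^+,\qquad x^+=\Delta(x^-,v)\ \text{ if }x^-\in\mathcal S. \tag{2}$$
We make the following assumptions.

- **A.1)** $f:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$ is locally Lipschitz.
- **A.2)** $H:\mathbb R^n\to\mathbb R$ is locally Lipschitz.
- **A.3)** $\Delta:\mathbb R^n\times\mathbb R^q\to\mathbb R^n$ is locally Lipschitz.
- **A.4)** There are $x^*\in\mathcal S$ and $T^*>0$ such that $w(t):=\varphi(t,\Delta(x^*,0),0)$ lies in $\mathcal S^+$ for $0\le t<T^*$, and $w(T^*)=x^*$.
- **A.5)** There are a unit vector $\nu$ and $\mu,\rho_0>0$ such that $H(x+a\nu)\ge H(x)+\mu a$ whenever $\|x-x^*\|<\rho_0$ and $0\le a\le\rho_0$.

Assumption A.5 holds if $H$ is $C^1$ and $\nabla H(x^*)\ne0$. It allows corners, and it does not involve $f$. For the global results only, we add:

- **A.6)** $\Delta(\mathcal S\times\mathbb R^q)\subset\mathcal S^+$.

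A solution of $\Sigma$ starts at $x(0)\in\mathcal S^+$ and is reset each time it meets $\mathcal S$. We denote the impact times by $t_0<t_1<\cdots$ and set $x_k=\lim_{t\nearrow t_k}x(t)$, so that $x(t_k)=\Delta(x_k,v_k)$. The continuous pieces of a solution are its *flights*. A solution ends if it blows up, if its impact times accumulate, or just before a reset that lands outside $\mathcal S^+$. None of these will occur for the stable solutions considered below.

The periodic orbit is $\mathcal O=w([0,T^*))$, and we write $d(x)=\mathrm{dist}(x,\mathcal O)$. Continue $w$ as a solution of (1) to $[0,T^*+\eta]$, where the small number $\eta\in(0,T^*/2)$ is fixed in Section IV. Put
$$h(\tau)=H(w(T^*+\tau)),\qquad |\tau|\le\eta .$$

**Definition 1.** The orbit $\mathcal O$ *crosses* $\mathcal S$ if $h(\tau)<0$ for some arbitrarily small $\tau>0$.

Transversality is the stronger condition $L_fH(x^*,0)<0$, where $L_fH=DH\cdot f$. The following functions measure how early and how late a perturbed impact can be:
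$$\begin{aligned}\omega_-(s)&=\max\{\tau\in[0,\eta]: h(-\tau)\le s\},\\ \omega_+(s)&=\max\{\tau\in[0,\eta]: h\ge-s\text{ on }[0,\tau]\}.\end{aligned} \tag{3}$$
Let $\omega=\max\{\omega_-,\omega_+\}$. These functions are nondecreasing and right continuous. Since $h$ is Lipschitz, vanishes at $0$ and is positive on $[-\eta,0)$, as $s\searrow0$ we have
$$\omega_\pm(s)\ge cs,\qquad \omega_-(s)\to0,\qquad \omega_+(s)\to0\iff\mathcal O\text{ crosses }\mathcal S. \tag{4}$$
For a crossing of odd order $m$, both $\omega_\pm(s)$ are of order $s^{1/m}$.

The global theory must also account for motions that never produce an impact.

**Definition 2.** A *segment* is a solution of (1) on a compact interval with values in $\mathcal S^+$. A *free arc of level $r$* is a curve $z:[0,b)\to\mathbb R^n$ with the following two properties.

- Either $b=\infty$ or $z$ is unbounded.
- On each interval $[0,b']$ with $b'<b$, the curve $z$ is a uniform limit of segments with $\|u\|_\infty\le r$.

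Free arcs do not depend on $\Delta$, and they satisfy $H(z(t))\ge0$.

### C. Forced Poincaré Map

Let $x\in\mathcal S$. If $\Delta(x,v)\in\mathcal S^+$ and $\varphi(\cdot,\Delta(x,v),u)$ meets $\mathcal S$, let $P(x,u,v)$ be the first point at which it does so. Otherwise $P(x,u,v)$ is undefined. With $u_k=u(t_k+\cdot)$, the impact states satisfy
$$x_{k+1}=P(x_k,u_k,v_k). \tag{5}$$
When (5) is started at a given $x_0\in\mathcal S$, we take $t_0=0$.

For $x\in\mathcal S$ with $\Delta(x,0)\in\mathcal S^+$, write $z(t)=\varphi(t,\Delta(x,0),0)$ and define
$$\overline P(x)=\{z(T): z(T)\in\mathcal S,\ H(z(t))\ge0\text{ for }0\le t\le T\}. \tag{6}$$
Thus $\overline P$ records every contact of the unforced solution before it enters $\{H<0\}$, whereas $P$ records only the first.

### D. Pertinent Stability Definitions

**Definition 3.** The orbit $\mathcal O$ is *LISS* if there are $\delta>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
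$$d(x(t))\le\beta(d(x(0)),t)+\gamma(r) \tag{7}$$
on the domain of every solution with $d(x(0))\le\delta$ and inputs of level $r\le\delta$. It is *ISS* if (7) holds for all initial states in $\mathcal S^+$ and all levels.

**Definition 4.** The fixed point $x^*$ is *LISS* if there are $\delta>0$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
$$\|x_k-x^*\|\le\beta(\|x_0-x^*\|,k)+\gamma(r) \tag{8}$$
whenever $\|x_0-x^*\|\le\delta$, the inputs have level $r\le\delta$, and $x_k$ is defined. It is *ISS* if (8) holds for all $x_0\in\mathcal S$ and all levels, whenever $x_k$ is defined.

Using a single gain is equivalent to using separate gains for $u$ and $\bar v$, as in [1]. *Local exponential stability* (LES) means that the local estimate holds for $r=0$ with $\beta(s,t)=Nse^{-\lambda t}$ for some $N,\lambda>0$. We call $x^*$ *locally asymptotically stable* (LAS) *for* $\overline P$ if (8) holds with $r=0$ for all finite or infinite sequences $x_{k+1}\in\overline P(x_k)$ that start near $x^*$.

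## III. Main Results

We start with the geometry of the contact. Part (i) below replaces the linear comparison of [1, Proposition 1], which can fail at a tangency. The key estimate is (11): whatever the order of contact, a flight is controlled *linearly* by its two endpoints and the input.

**Proposition 1.** *Under A.1–A.5 there are $C,c,\delta>0$ with the following properties.*

*(i) If $x\in\mathcal S$ and $d(x)\le\delta$, then*
$$d(x)\le\|x-x^*\|\le C\omega_-(Cd(x)). \tag{9}$$

*(ii) Suppose that $\mathcal O$ crosses $\mathcal S$. Let $x\in\mathcal S^+$ and $e:=d(x)+\|u\|_\infty\le\delta$. Then $\varphi(t)=\varphi(t,x,u)$ meets $\mathcal S$. If $H(\varphi(t))\ge0$ on $[0,T]$ and $y=\varphi(T)\in\mathcal S$, then $T\le2T^*$ and*
$$\|y-x^*\|\le C\omega(Ce), \tag{10}$$
$$\max_{0\le t\le T}d(\varphi(t))\le C\min\{\omega_+(Ce),\ e+d(y)\}. \tag{11}$$
*If also $e_0:=\|x-w(0)\|+\|u\|_\infty\le\delta$, then*
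$$|T-T^*|\le\omega(Ce_0)\le\eta. \tag{12}$$

*(iii) For $0<s\le\delta$, the point $x^*+s\nu$ lies in $\mathcal S^+$. Before any impact, the unforced solution from this point reaches a distance of at least $c\,\omega_+(cs)-2s$ from $\mathcal O$.*

We can now state the local characterization.

**Theorem 1.** *Under A.1–A.5, the following are equivalent.*

*(i) $\mathcal O$ is LISS.*

*(ii) $\mathcal O$ crosses $\mathcal S$, and $x^*$ is LISS.*

*When these conditions hold, the following estimates are valid for all sufficiently small $s,r$ and all inputs of level $r$.*

*(a) Let $x^*$ satisfy (8) with $(\beta,\gamma)$. Every solution with $d(x(0))\le s$ exists for all $t\ge0$ and has $t_0\le2T^*$ and $T^*/2\le t_{k+1}-t_k\le2T^*$. Moreover,*
$$d(x(t))\le\begin{cases}C\omega_+(C(s+r)),&0\le t<t_0,\\[2pt] C\big[\beta\big(C\omega(C(s+r)),k\big)+\gamma(r)+r\big],&t_k\le t<t_{k+1}.\end{cases} \tag{13}$$

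*(b) Let $\mathcal O$ satisfy (7) with $(\beta,\gamma)$. If $\|x_0-x^*\|\le s$, then for $k\ge1$,*
$$\|x_k-x^*\|\le C\omega_-\Big(C\big[\beta(C(s+r),kT^*/2)+\gamma(r)\big]\Big). \tag{14}$$

Thus a gain $\gamma$ for the Poincaré map gives the ultimate bound $C(\gamma(r)+r)$ for the orbit, with no loss due to tangency. A gain $\gamma$ for the orbit gives the ultimate bound $C\omega_-(C\gamma(r))$ for the Poincaré map. Section VI-A shows that both bounds are attained up to constants, and that crossing cannot be omitted from (ii).

**Corollary 1.** *Assume A.1–A.5 and let $H$ be differentiable at $x^*$. Then $\mathcal O$ is LES if and only if $L_fH(x^*,0)<0$ and $x^*$ is LES.*

**Remark 1.** The proof of Theorem 1 modifies inputs only by shifting them in time, so it also holds within the class of continuous inputs. Since transversality implies crossing, it contains [1, Theorem 1]. An uncertain surface height, as in [7], is covered by appending a state $a$ with $\dot a=0$, resetting it to a discrete input, and using the switching function $H(x)-a$.

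At a tangential crossing, LES of the unforced map $P(\cdot,0,0)$ does not imply LISS; see Section VI-B. The appropriate unforced object is $\overline P$.

**Theorem 2.** *Assume A.1–A.5.*

*(i) If $\mathcal O$ crosses $\mathcal S$ and $x^*$ is LAS for $\overline P$, then $\mathcal O$ is LISS.*

*(ii) If $p=n$ and $f(x,u)=f(x,0)+u$, the converse also holds.*

The hypothesis of (i) involves only the unforced system. It is therefore necessary and sufficient for $\mathcal O$ to be LISS for every way in which the inputs may enter. If $H$ is $C^1$ and $\mathcal O$ is transversal, then $\overline P(x)=\{P(x,0,0)\}$ near $x^*$, and we recover the test of [1].

For a class of tangential crossings there is still an eigenvalue test, although $P$ need not be differentiable. Let $f(\cdot,0)$, $H$ and $\Delta(\cdot,0)$ be smooth. Near $x^*$, use the flow-box coordinates
$$\Psi(\tau,\zeta)=\varphi(\tau,x^*+\zeta,0),\qquad \zeta\in f(x^*,0)^\perp .$$
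Let $\pi$ denote the coordinate $\zeta$, and set
$$G(\tau,\zeta)=\pi\big(\varphi(T^*,\Delta(\Psi(\tau,\zeta),0),0)\big).$$

**Corollary 2.** *Assume A.1–A.5 and the smoothness just stated. Suppose that, for some odd $m$, some $\kappa>0$ and some vector $g_m$,*
$$h(\tau)=-\kappa\tau^m+O(|\tau|^{m+1}),\qquad G(\tau,0)=\tau^m g_m+O(|\tau|^{m+1}).$$
*If the linear map*
$$M\zeta=D_\zeta G(0,0)\zeta+\kappa^{-1}\big(DH(x^*)\zeta\big)g_m \tag{15}$$
*has spectral radius less than one, then $\mathcal O$ is LISS. Solutions starting near $\mathcal O$ with inputs of small level $r$ satisfy $\limsup_{t\to\infty}d(x(t))\le Cr^{1/m}$.*

For $m=1$ the condition on $G$ is automatic, and (15) is the usual test based on the saltation matrix [14].

We turn to arbitrary initial states and arbitrarily large inputs.

**Theorem 3.** *Under A.1–A.6, the orbit $\mathcal O$ is ISS if and only if the following three conditions hold.*

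*(a) $\mathcal O$ crosses $\mathcal S$.*

*(b) $x^*$ is ISS.*

*(c) There is $\gamma_0\in\mathcal K$ such that, for all $r\ge0$, every free arc $z:[0,b)\to\mathbb R^n$ of level $r$ satisfies*
$$\liminf_{t\nearrow b}d(z(t))\le\gamma_0(r). \tag{16}$$

*In that case every solution of $\Sigma$ exists for all $t\ge0$.*

Condition (c) requires no uniformity in time or in the initial state. It allows a large input to stop the impacts altogether. Unless free arcs touch $\mathcal S$ persistently, it can be checked on ordinary solutions.

**Corollary 3.** *Assume A.1–A.6.*

*(i) Suppose that every free arc lies in $\mathcal S^+$ from some time on. Then it suffices in Theorem 3(c) to consider maximal solutions of (1) that never leave $\mathcal S^+$.*

*(ii) Suppose that $H$ is $C^1$, that $L_fH<0$ on $\mathcal S\times\mathbb R^p$, and that every maximal solution of (1) starting in $\mathcal S^+$ meets $\mathcal S$. Then $\mathcal O$ is ISS if and only if $x^*$ is ISS.*

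Section VI-C shows that the hypothesis of (i) cannot be dropped.

## IV. Proof of Proposition 1

**Lemma 1.** *For sufficiently small $\eta$,*
$$c\tau\le d(w(T^*+\tau))\le C\tau,\qquad 0\le\tau\le\eta. \tag{17}$$
*If $\xi\in[0,T^*]$ and $e=\|x-w(\xi)\|+\|u\|_\infty$ is sufficiently small, then $\varphi(t,x,u)$ exists for $0\le t\le T^*+\eta-\xi$ and satisfies*
$$\|\varphi(t,x,u)-w(\xi+t)\|\le Ce. \tag{18}$$

*Proof.* The curve $w$ is a nonconstant solution of an autonomous Lipschitz equation. Hence it is $C^1$ and $\dot w$ never vanishes. It is injective on $[0,T^*]$: if $w(t)=w(t')$ with $t<t'\le T^*$, then $w(t+T^*-t')=x^*$, contrary to A.4.

The continuous function
$$Q(t,t')=\Big\|\int_0^1\dot w(t'+\lambda(t-t'))\,d\lambda\Big\|$$
equals $\|w(t)-w(t')\|/|t-t'|$ off the diagonal. It is therefore positive on $[0,T^*]^2$, and so it has a positive lower bound on $[0,T^*+\eta]^2$ for small $\eta$. This gives the lower bound in (17). The upper bound follows from $x^*\in\overline{\mathcal O}$.

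Estimate (18) is Gronwall's inequality in a compact neighborhood of $w([0,T^*+\eta])$. ∎

Let $L$ be a Lipschitz constant for $f$ and $H$ on that neighborhood, for $\|u\|\le1$. We now fix $\eta$, reducing it so that
$$e^{L\eta}\le2,\qquad L(e^{L\eta}-1)\le\mu/4,\qquad \|w(T^*+\tau)-x^*\|<\rho_0\ \text{ for }0\le\tau\le\eta. \tag{19}$$
Let $H_0>0$ be the minimum of $H\circ w$ on $[0,T^*-\eta]$.

*Proof of Proposition 1.* (i) The first inequality holds because $x^*\in\overline{\mathcal O}$. Let $w(T^*-\tau)$, with $\tau\in[0,T^*]$, be a point of $\overline{\mathcal O}$ nearest to $x$. Since $H(x)=0$, we have $H(w(T^*-\tau))\le Ld(x)$. If $L\delta<H_0$, this forces $\tau<\eta$, and then $\tau\le\omega_-(Ld(x))$. Now (9) follows from $\|x-x^*\|\le d(x)+C\tau$ and (4).

(ii) First take any $\xi\in[0,T^*]$ with $e:=\|x-w(\xi)\|+\|u\|_\infty\le\delta$. By (18), there is a constant $C_1$ such that
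$$|H(\varphi(t))-H(w(\xi+t))|\le C_1e,\qquad 0\le t\le T^*+\eta-\xi.$$
By crossing and (4), we may choose $\delta$ with $\omega_+(C_1\delta)<\eta$ and $C_1\delta<H_0$.

Suppose that $H\circ\varphi\ge0$ on $[0,T']$, where $\tau':=\xi+T'-T^*\in[0,\eta]$. Then $h\ge-C_1e$ on $[0,\tau']$, so $\tau'\le\omega_+(C_1e)<\eta$. Consequently $H\circ\varphi$ takes a negative value on $[0,T^*+\eta-\xi]$, and $\varphi$ meets $\mathcal S$.

It also follows that, for any $T$ as in the statement, $\tau:=\xi+T-T^*$ is at most $\omega_+(C_1e)$. In particular $T\le2T^*$. If $\tau<0$, then $H(y)=0$ gives $H(w(T^*+\tau))\le C_1e$, and as in (i) we get $-\tau\le\omega_-(C_1e)$. Thus
$$-\omega_-(C_1e)\le\tau\le\omega_+(C_1e). \tag{20}$$
The choice $\xi=0$ proves (12).

Now choose $\xi$ with $\|x-w(\xi)\|=d(x)$. From (17) and (18),
$$\|y-x^*\|\le C(e+|\tau|),\qquad \max_{0\le t\le T}d(\varphi(t))\le C(e+\tau_+),$$
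$$c\tau_+\le d(w(T^*+\tau))\le d(y)+Ce .$$
Together with (20) and (4), these inequalities give (10) and (11).

(iii) Put $\varphi(t)=\varphi(t,x^*+s\nu,0)$ and $D(t)=\varphi(t)-w(T^*+t)$. For $0\le t\le\eta$, Gronwall's inequality gives $\|D(t)\|\le se^{Lt}\le2s$. Integrating $\|\dot D\|\le L\|D\|$ then gives $\|D(t)-s\nu\|\le s(e^{Lt}-1)$. By (19) and A.5,
$$H(\varphi(t))\ge H(w(T^*+t)+s\nu)-\mu s/4\ge h(t)+3\mu s/4 .$$
The right side is positive for $0\le t\le\omega_+(\mu s/2)$. At the end of this interval, (17) gives $d(\varphi(t))\ge c\,\omega_+(\mu s/2)-2s$. ∎

## V. Proof of Theorems 1, 2 and 3

Let $E_\Sigma(s,r,t)$ be the supremum of $d(x(t'))$ over all $t'\ge t$ and all solutions with $d(x(0))\le s$ and inputs of level $r$. Let $E_P(s,r,t)$ be the supremum of $\|x_k-x^*\|$ over all $k\ge t$ and all solutions of (5) with $\|x_0-x^*\|\le s$ and inputs of level $r$. An empty supremum is zero.

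The next lemma, a version of a standard argument in ISS theory, converts bounds on these functions into (7) and (8). It is proved in Appendix A.

**Lemma 2.** *Let $I=[0,\delta]$ or $I=\mathbb R_+$. Let $E:I\times I\times\mathbb R_+\to\mathbb R_+$ be nondecreasing in its first two arguments and nonincreasing in the third. Suppose that $E(s,s,0)\to0$ as $s\to0$, and that*
$$\lim_{t\to\infty}E(s,r,t)\le g(r)\qquad\text{for all }s,r\in I,$$
*where $g:I\to\mathbb R_+$ is nondecreasing and $g(r)\to0$ as $r\to0$. Then $E(s,r,t)\le\beta(s,t)+\gamma(r)$ for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$.*

**Lemma 3.** *Suppose that $\mathcal O$ crosses $\mathcal S$. There is $\delta_0>0$ such that, if $\|x_k-x^*\|\le\delta_0$ and the inputs have level $r\le\delta_0$, then $x_{k+1}$ is defined, $|t_{k+1}-t_k-T^*|\le\eta$, and*
$$d(x(t))\le C\big(\|x_k-x^*\|+\|x_{k+1}-x^*\|+r\big),\qquad t_k\le t<t_{k+1}. \tag{21}$$

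*Proof.* By A.3,
$$\|\Delta(x_k,v_k)-w(0)\|\le C(\|x_k-x^*\|+r). \tag{22}$$
For small $\delta_0$, the reset state therefore lies in the open set $\mathcal S^+$, and Proposition 1(ii) applies to it. The conclusions follow from (11), (12) and $d(x_{k+1})\le\|x_{k+1}-x^*\|$. ∎

The last lemma extracts uniform bounds from the pointwise condition (16).

**Lemma 4.** *Suppose that condition (c) of Theorem 3 holds.*

*(i) For each $R$, the segments with $\|u\|_\infty\le R$ that start in $\{d\le R\}$ are uniformly bounded.*

*(ii) For all $R,r\ge0$ and $\epsilon>0$ there is $\tau>0$ with the following property. Every segment of duration $\tau$ with $\|u\|_\infty\le r$ that starts in $\{d\le R\}$ contains a point where $d<\gamma_0(r)+\epsilon$.*

*Proof.* (i) Suppose not, and fix $R_1>\max\{R,\gamma_0(R)\}$. For each integer $i>R_1$, some segment of the given kind reaches $d=i$. End it at the first such time, and restart it at the last earlier time at which $d=R_1$. This gives segments $\varphi_i$ that start on $\{d=R_1\}$, remain in $\{d\ge R_1\}$, and reach $\{d=i\}$.

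For integers $j$ with $R_1<j\le i$, let $\tau_{ij}$ be the first time at which $d(\varphi_i)=j$. After a diagonal extraction, $\tau_{ij}\to\tau_j\in[0,\infty]$ for each $j$. Speeds are bounded on each set $\{d\le j\}$. Hence $\tau_j>0$, and $\tau_{j+1}>\tau_j$ whenever $\tau_j$ is finite.

Put $b=\sup_j\tau_j$. If $b'<b$, then $b'<\tau_j$ for some $j$. For large $i$, the $\varphi_i$ are therefore defined, uniformly bounded and uniformly Lipschitz on $[0,b']$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a curve $z$ on $[0,b)$.

If $b<\infty$, then $\tau_j<b$ and $d(z(\tau_j))=j$ for every $j$, so $z$ is unbounded. In either case $z$ is a free arc of level $R$. But $d(z(t))\ge R_1>\gamma_0(R)$ for all $t$, contrary to (16).

(ii) Otherwise there are arbitrarily long segments of the given kind on which $d\ge\gamma_0(r)+\epsilon$. By (i) they are uniformly bounded, and hence uniformly Lipschitz. A subsequence converges to a free arc of level $r$ on $[0,\infty)$ that violates (16). ∎

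*Proof of Theorem 1.*

(ii) $\Rightarrow$ (i). Let $x^*$ satisfy (8). Let $d(x(0))\le s$, with $s$ and the input level $r$ small. Proposition 1(ii) gives $t_0\le2T^*$, the first line of (13), and
$$\|x_0-x^*\|\le s_0:=C\omega(C(s+r)).$$
By (4), $s_0\to0$ as $s+r\to0$. For small $s$ and $r$, estimate (8) therefore applies, and $\beta(s_0,0)+\gamma(r)\le\delta_0$.

By induction using Lemma 3, every $x_k$ is defined and $T^*/2\le t_{k+1}-t_k\le2T^*$. So the solution exists for all time. Substituting (8) in (21) gives the second line of (13).

If $t<t_{k+1}$, then $k\ge t/(2T^*)-2$. Hence (13) shows that $E_\Sigma$ satisfies the hypotheses of Lemma 2 on a small interval $I$, with $g(r)=C(\gamma(r)+r)$. Thus $\mathcal O$ is LISS.

(i) $\Rightarrow$ (ii). Let $\mathcal O$ satisfy (7). Proposition 1(iii) gives
$$c\,\omega_+(cs)\le\beta(s,0)+2s \tag{23}$$
for small $s>0$. By (4), $\mathcal O$ crosses $\mathcal S$.

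Let $\|x_0-x^*\|\le s$, with $s$ and $r$ small. By (22), the state $\Delta(x_0,v_0)$ lies in $\mathcal S^+$, within $C(s+r)$ of $\mathcal O$. The solution of $\Sigma$ from this state, with $\bar v$ shifted, has impact states $x_1,x_2,\dots$. Taking left limits in (7) gives
$$d(x_k)\le\beta(C(s+r),t_k)+\gamma(r),\qquad k\ge1,$$
whenever $x_k$ is defined. For small $s$ and $r$, (9) then gives $\|x_k-x^*\|\le\delta_0$.

By Lemma 3, all iterates are defined and $t_k\ge kT^*/2$. Applying (9) once more gives (14). Lemma 2 now applies to $E_P$ with $g(r)=C\omega_-(C\gamma(r))$, so $x^*$ is LISS. ∎

*Proof of Corollary 1.* We have $h'(0)=L_fH(x^*,0)$, and $h'(0)\le0$ by A.4. If $\mathcal O$ is LES, then (23) gives $\omega_+(s)=O(s)$. If $h'(0)$ were zero, then $h(\tau)=o(\tau)$ would give $\omega_+(s)/s\to\infty$. Hence LES implies transversality.

If $h'(0)<0$, then $\mathcal O$ crosses $\mathcal S$ and $\omega(s)=O(s)$. For $r=0$, the derivations of (13) and (14) use only the unforced versions of (8) and (7). Together with the bounds on the impact times, they turn an exponential estimate for either system into one for the other. ∎

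*Proof of Theorem 2.*

(i) Let $\beta$ give the LAS estimate for $\overline P$. Choose $\delta_1<\delta_0$ within its range of validity and with $\beta(\delta_1,0)<\delta_0$.

We claim that for every $N$ and $\epsilon>0$ there is $r_0>0$ with the following property. If $\|x_0-x^*\|\le\delta_1$ and the inputs have level $r_0$, then $x_0,\dots,x_N$ are defined and
$$\|x_k-x^*\|\le\beta(\|x_0-x^*\|,k)+\epsilon,\qquad 0\le k\le N. \tag{24}$$

If not, there are solutions $\{x_k^i\}$ violating the claim whose input levels tend to zero. Pass to a subsequence with $x_0^i\to z_0\in\mathcal S$. Suppose that $x_j^i\to z_j$ for $j\le k$, where $z_0,\dots,z_k$ is a trajectory of $\overline P$. Then $\|z_k-x^*\|<\delta_0$, so $x_{k+1}^i$ is defined for large $i$ by Lemma 3.

Along a subsequence, the flight times converge to some $T$. The flights then converge to $\varphi(\cdot,\Delta(z_k,0),0)$. This limit satisfies $H\ge0$ on $[0,T]$ and lies in $\mathcal S$ at time $T$. Hence $x_{k+1}^i\to z_{k+1}\in\overline P(z_k)$. After $N$ steps, the LAS estimate and the continuity of $\beta$ give (24) for large $i$. This contradiction proves the claim.

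Given $\rho\in(0,\delta_1]$, choose $N\ge1$ with $\beta(\delta_1,N)\le\rho/2$. Let $r_0(\rho)$ be given by the claim with $\epsilon=\rho/2$. For inputs of this level, applying (24) to successive blocks of length $N$ gives $\|x_{jN}-x^*\|\le\rho$ for all $j\ge1$. Therefore
$$\|x_k-x^*\|\le\beta(\rho,0)+\rho$$
for all $k\ge N$, and for all $k\ge0$ if $\|x_0-x^*\|\le\rho$.

Since $\rho$ is arbitrary, Lemma 2 applies to $E_P$ with $\delta=\min\{\delta_1,r_0(\delta_1)\}$ and $g(r)=\lim_{t\to\infty}E_P(\delta,r,t)$. So $x^*$ is LISS, and by Theorem 1 so is $\mathcal O$.

(ii) By Theorem 1, $\mathcal O$ crosses $\mathcal S$ and (8) holds locally. We show that arbitrarily small inputs realize each step of $\overline P$ exactly.

Let $\|z_k-x^*\|\le\delta_2$ and $z_{k+1}\in\overline P(z_k)$, and let $z:[0,T]\to\mathbb R^n$ be the corresponding curve in (6). If $\delta_2$ is small, then by (10) every point of $z$ on $\mathcal S$ lies in the open ball of A.5. Define
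$$z_\epsilon(t)=z(t)+\epsilon t^2(T-t)^2\nu .$$
At times $t\in(0,T)$ when $z(t)$ is in that ball, A.5 gives $H(z_\epsilon(t))>0$ for small $\epsilon>0$. On the compact set of times when $z(t)$ is outside the ball, $H\circ z$ is bounded away from zero.

Thus, for small $\epsilon$, the curve $z_\epsilon$ starts at $\Delta(z_k,0)$ and first meets $\mathcal S$ at time $T$, at the point $z_{k+1}$. It solves (1) with the input $u=\dot z_\epsilon-f(z_\epsilon,0)=O(\epsilon)$.

Take $z_0$ so close to $x^*$ that (8) applies and $\beta(\|z_0-x^*\|,0)\le\delta_2$. If $z_0,\dots,z_k$ are within $\delta_2$ of $x^*$, then $z_0,\dots,z_{k+1}$ solves (5) for inputs of arbitrarily small level. Letting the level tend to zero in (8) gives
$$\|z_{k+1}-x^*\|\le\beta(\|z_0-x^*\|,k+1)\le\delta_2 .$$
Induction completes the proof. ∎

*Proof of Theorem 3.* A finite nondecreasing function that tends to zero at zero has a majorant of class $\mathcal K$; see Appendix A. By (9), the boundedness of $\mathcal O$ and A.3, there is therefore $\sigma\in\mathcal K$ such that
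$$\|x-x^*\|\le\sigma(d(x)),\qquad d(\Delta(x,v))\le\sigma(\|x-x^*\|+\|v\|) \tag{25}$$
for all $x\in\mathcal S$ and all $v$.

If $\|x_k-x^*\|\le R$ and the inputs have level $R$, then by A.6 the reset state lies in a fixed compact subset of $\mathcal S^+$. The next flight therefore lasts at least some $\vartheta(R)>0$. In particular, every bounded solution of $\Sigma$ exists for all $t\ge0$.

*Necessity.* Let (7) hold globally. Condition (a) follows from Theorem 1.

For (b), let $\|x_0-x^*\|\le s$. By (7) and (25),
$$\|x_k-x^*\|\le\sigma\big(\beta(\sigma(s+r),t_k)+\gamma(r)\big),\qquad k\ge1.$$
The iterates are thus bounded in terms of $s$ and $r$. Hence $t_k\ge k\vartheta$ for some $\vartheta>0$ depending only on $s$ and $r$. Lemma 2 applies to $E_P$ with $I=\mathbb R_+$ and $g=\sigma\circ\gamma$.

For (c), note that every segment is the beginning of a solution of $\Sigma$. Passing to the limit in (7), a free arc of level $r$ satisfies $d(z(t))\le\beta(d(z(0)),t)+\gamma(r)$. It is therefore bounded, so $b=\infty$, and (16) holds with $\gamma_0=\gamma$.

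*Sufficiency.* Assume (a)–(c), and let $(\beta,\gamma)$ be as in (8). By Lemma 4(i) and (11), we can enlarge $\sigma$ so that every segment satisfies
$$d(\varphi(t))\le\sigma\big(d(\varphi(0))+\|u\|_\infty\big). \tag{26}$$

Let $d(x(0))\le s$, and let the inputs have level $r$. The first flight stays in $\{d\le\sigma(s+r)\}$. If it ends in an impact, then $\|x_0-x^*\|\le s_0:=\sigma(\sigma(s+r))$, and all impact states satisfy
$$\|x_k-x^*\|\le\beta(s_0,k)+\gamma(r). \tag{27}$$
Applying (25) and (26) to each later flight, we obtain $\alpha\in\mathcal K$ such that
$$d(x(t))\le\alpha(s+r) \tag{28}$$
on the whole domain of the solution. In particular, this domain is $\mathbb R_+$.

Fix $\epsilon>0$. Take $\tau$ from Lemma 4(ii) with $R=\alpha(s+r)$, and take $N$ with $\beta(s_0,N)<\epsilon$. Put $\gamma_1=\gamma_0+\gamma$. We claim that
$$d(x(t'))<\gamma_1(r)+\epsilon\quad\text{for some }t'\le(N+1)\tau .$$

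*Case 1: one of the first $N+1$ flights lasts longer than $\tau$.* The first such flight begins by time $N\tau$. Lemma 4(ii), applied to it, gives $t'$.

*Case 2: none does.* Then $x_N$ is defined and $t_N\le(N+1)\tau$. By (27), $d(x_N)<\gamma(r)+\epsilon$, so we may take $t'$ slightly smaller than $t_N$.

Restart the solution at $t'$ and apply (28). This gives
$$E_\Sigma(s,r,(N+1)\tau)\le\alpha(\gamma_1(r)+\epsilon+r).$$
Since $\epsilon$ is arbitrary, Lemma 2 applies with $I=\mathbb R_+$ and $g(r)=\alpha(\gamma_1(r)+r)$. Hence $\mathcal O$ is ISS. ∎

Corollaries 2 and 3 are proved in Appendices B and C.

## VI. Examples: Tangential Impacts and Global Behavior

### A. Sharpness of Theorem 1

Let $\dot\theta=1$, $\dot y=0$ and $H=y+h(\theta)$. Here $h$ is locally Lipschitz, $h(0)=0$, and $h>0$ on $(-\infty,0)$. For each reset below, $x^*=(0,0)$, $\mathcal O=[-1,0)\times\{0\}$, and A.1–A.5 hold.

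First let $h(\theta)=\theta^2$ and $\Delta\equiv(-1,0)$. Then $P\equiv x^*$, but the solution from $(0,\epsilon)$ has no impact and is unbounded. So LISS of $x^*$ does not imply crossing or stability of $\mathcal O$.

Next let $h$ be any crossing profile, and let $\Delta=(-1,-|v|)$. The first flight does not depend on the input, and afterwards $d(x(t))\le r$. Thus $\mathcal O$ is LISS with $\gamma(r)=r$. For $v_k\equiv r$, however, $x_k=(-\omega_-(r),-r)$ for $k\ge1$. The loss $\omega_-$ in (14) therefore occurs for every crossing profile.

Finally let $h(\theta)=-\theta^m$ with $m$ odd. For $\Delta=(-1,v)$ we have $x_{k+1}=(v_k^{1/m},v_k)$, and the worst-case ultimate bounds of both systems are of order $r^{1/m}$. This shows that the term $\gamma(r)$ in (13) is attained. Since $G\equiv0$ here, it also shows that the exponent in Corollary 2 is optimal. For $\Delta=(-1+v,0)$ we have $P\equiv x^*$ for small $v$, while $v_k\equiv-r$ gives $d(x(t_k))=r$. So the term $r$ in (13) is needed too.

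### B. An Exponentially Stable Poincaré Map Without Robustness

Consider the polynomial system on $\mathbb R^3$ given by
$$\dot\theta=1,\quad\dot y=\dot z=0,\qquad H=y+z\theta-\theta^3,$$
$$\Delta(\theta,y,z,v)=(-1,\ 2a^3+v,\ 3a^2),\qquad a=-3\theta/4 .$$
Assumptions A.1–A.5 hold with $x^*=0$. The orbit crosses $\mathcal S$, since $h(\tau)=-\tau^3$. With $a_k=-3\theta_k/4$, the flight that follows $x_k$ satisfies
$$H=v_k-(\theta+a_k)^2(\theta-2a_k).$$

For $v_k=0$, the first zero is $\min\{-a_k,2a_k\}$. Hence, near $x^*$,
$$\theta_{k+1}=\begin{cases}3\theta_k/4,&\theta_k\le0,\\-3\theta_k/2,&\theta_k>0.\end{cases}$$
It follows that $|\theta_k|\le2(3/4)^k|\theta_0|$. Since $\|x_{k+1}\|\le C|\theta_k|$, the fixed point is LES. By Theorem 1, applied to the system without inputs, the unforced orbit is asymptotically stable.

Now take $v_k=\epsilon>0$ when $\theta_k\le0$, and $v_k=0$ otherwise. If $\theta_k\le0$, then $H>0$ for all $\theta\le2a_k$, so $\theta_{k+1}>2a_k=\frac32|\theta_k|$. Thus $|\theta_{k+1}|\ge\frac32|\theta_k|$ at every step. Starting from $x_0=x^*$ we get $\theta_1=\epsilon^{1/3}$, and the iterates leave a fixed neighborhood of $x^*$ however small $\epsilon$ is. Neither $x^*$ nor $\mathcal O$ is LISS. The instability comes from the second contact $\theta=2a_k$, which $\overline P$ records and $P(\cdot,0,0)$ does not.

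### C. Global ISS

Let $\dot\theta=1$, $\dot y=-y+u$, $H=y-\theta^3$ and $\Delta(\theta,y)=(-1,|y|/2)$. Assumptions A.1–A.6 hold, and the orbit $[-1,0)\times\{0\}$ crosses $\mathcal S$ tangentially. We have $|y_{k+1}|\le|y_k|/2+r$ and $\theta_k=y_k^{1/3}$, so $x^*$ is ISS. There are no free arcs, because $y$ stays bounded while $\theta$ grows linearly. By Theorem 3, the orbit is ISS.

In contrast, consider
$$\dot y=(y^2+z^2)z,\qquad\dot z=-(y^2+z^2)y,\qquad H=z,\qquad\Delta\equiv(0,1).$$
The orbit is a quarter of the unit circle and is transversal at $x^*=(1,0)$. Every solution from $\mathcal S^+$ meets $\mathcal S$, and $P\equiv x^*$. Yet the solution from $(0,\epsilon)$ remains at distance $1-\epsilon$ from $\mathcal O$ for a time $\pi/(2\epsilon^2)$, so $\mathcal O$ is not ISS. The obstruction is the constant free arc at the origin, which lies in $\mathcal S$. Thus free arcs cannot in general be replaced by ordinary impact-free solutions.

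## VII. Conclusion

For single-impact orbits of Lipschitz SIEs with a nondegenerate switching function, crossing is exactly the geometric condition that must be added to LISS of the forced Poincaré map to obtain LISS of the orbit. When resets land in $\mathcal S^+$, a limit property of free arcs is exactly what must be added further for the global statement. Transversality keeps two roles. For a differentiable switching function it is necessary for exponential stability, and without it the stability of the single-valued unforced Poincaré map no longer certifies robustness.

## Appendix A

If $g:\mathbb R_+\to\mathbb R_+$ is nondecreasing and tends to zero at zero, then $r+\int_1^2g(\lambda r)\,d\lambda$ is a majorant of class $\mathcal K$. Functions given only on $[0,\delta]$ are extended as constants beyond $\delta$.

*Proof of Lemma 2.* After such an extension we may assume that $I=\mathbb R_+$. Define
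$$B(s,t)=\sup_{0\le r\le s/2}\big(E(s,r,t)-g(2r)\big)_+ .$$
This function is nondecreasing in $s$, nonincreasing in $t$, and at most $E(s,s,0)$.

Fix $s>0$ and $J\ge1$, and put $r_j=2^{-j}s$. For $r_{j+1}\le r\le r_j$ with $1\le j<J$,
$$E(s,r,t)-g(2r)\le E(s,r_j,t)-g(r_j).$$
For $r\le r_J$, the left side is at most $E(s,r_J,t)$. Hence $\lim_{t\to\infty}B(s,t)\le g(r_J)$. Letting $J\to\infty$ shows that this limit is zero.

The function
$$\beta(s,t)=se^{-t}+\int_1^2\!\!\int_0^1B\big(\lambda s,(t-\tau)_+\big)\,d\tau\,d\lambda$$
is therefore a majorant of $B$ of class $\mathcal{KL}$. Considering $r\le s/2$ and $r>s/2$ separately gives
$$E(s,r,t)\le\beta(s,t)+g(2r)+E(2r,2r,0).$$
The sum of the last two terms has a majorant of class $\mathcal K$. ∎

## Appendix B

*Proof of Corollary 2.* The orbit crosses $\mathcal S$ because $\kappa>0$. If $\Psi(\tau,\zeta)\in\mathcal S$ is close to $x^*$, Taylor's formula gives
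$$0=-\kappa\tau^m+DH(x^*)\zeta+O\big(|\tau|^{m+1}+|\tau|\|\zeta\|+\|\zeta\|^2\big).$$
Consequently,
$$|\tau|\le C\|\zeta\|^{1/m},\qquad \kappa\tau^m=DH(x^*)\zeta+O(\|\zeta\|^{1+1/m}). \tag{29}$$
Also $G(\tau,\zeta)=G(\tau,0)+D_\zeta G(0,0)\zeta+O(|\tau|\|\zeta\|+\|\zeta\|^2)$. At such points of $\mathcal S$ we therefore have $G(\tau,\zeta)=M\zeta+O(\|\zeta\|^{1+1/m})$.

Let $x_k=\Psi(\tau_k,\zeta_k)$ be close to $x^*$, and let $r$ be small. By (10) and (12), $x_{k+1}$ lies in the region where (29) holds, and the flight time $T$ is close to $T^*$. By Gronwall's inequality, $x_{k+1}$ is within $Cr$ of $\varphi(T,\Delta(x_k,0),0)$. Since $\pi$ is constant along unforced solutions in the flow box,
$$\zeta_{k+1}=G(\tau_k,\zeta_k)+O(r)=M\zeta_k+O(\|\zeta_k\|^{1+1/m})+O(r).$$

In a norm $|\cdot|$ in which $M$ is a contraction, this gives $|\zeta_{k+1}|\le\lambda|\zeta_k|+Cr$ for some $\lambda<1$. Moreover, $\|x_{k+1}-x^*\|\le C|\zeta_{k+1}|^{1/m}$ by (29). For small initial errors and inputs, the argument can thus be iterated, and it yields
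$$\|x_k-x^*\|\le C\lambda^{k/m}\|x_0-x^*\|^{1/m}+Cr^{1/m}.$$
Theorem 1 and (13) complete the proof. ∎

## Appendix C

We use the following case of the relaxation theorem of Ingalls, Sontag and Wang [13]. Let $F$ be a locally Lipschitz set-valued map on $\mathbb R^n$ with nonempty compact values. Let $z:[0,b)\to\mathbb R^n$, with $0<b\le\infty$, solve $\dot z\in\mathrm{co}\,F(z)$. For every continuous $\epsilon:[0,b)\to(0,\infty)$ there is a solution of $\dot x\in F(x)$ on $[0,b)$ with $\|x(t)-z(t)\|\le\epsilon(t)$ for all $t$. The initial states need not agree.

*Proof of Corollary 3.* Let $z$ be a free arc of level $r$, and put $F(x)=\{f(x,a):\|a\|\le r\}$. As a locally uniform limit of solutions of $\dot x\in F(x)$, the curve $z$ solves $\dot z\in\mathrm{co}\,F(z)$; see [15].

(i) A maximal solution of (1) that stays in $\mathcal S^+$ is itself a free arc. Conversely, suppose that (16) holds for all such solutions. After a shift in time, $z$ lies in $\mathcal S^+$. Fix $\epsilon_0>0$, and apply the relaxation theorem with
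$$\epsilon(t)=\min\{\epsilon_0,\tfrac12\mathrm{dist}(z(t),\mathcal S)\}.$$
The resulting curve $x$ lies in $\mathcal S^+$. By Filippov's selection lemma [15], it solves (1) for a measurable input with $\|u\|_\infty\le r$. It is maximal, since either $b=\infty$ or $x$ is unbounded. Hence $\liminf_{t\nearrow b}d(z(t))\le\gamma_0(r)+\epsilon_0$. Letting $\epsilon_0\to0$ gives (16) for $z$.

(ii) Suppose that $z(t)\in\mathcal S$ for some $t<b$. By compactness, $L_fH(x,a)$ is bounded above by a negative constant for $x$ near $z(t)$ and $\|a\|\le r$. The same bound holds for convex combinations of these velocities. So $H\circ z$ is negative just after $t$, which is impossible for a free arc.

Thus every free arc lies in $\mathcal S^+$, and (i) applies. No maximal solution stays in $\mathcal S^+$, so condition (c) of Theorem 3 holds. Condition (a) holds by transversality, and Theorem 3 gives the result. ∎
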